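# Parametric Resonance in Large Oscillator Networks: Full-Band Instability and Its Suppression by Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undamped linear oscillator networks with one periodically modulated edge, keeping the amplitude $\epsilon$ fixed while the network grows. In this regime the Arnold tongues overlap and perturbation theory does not apply. For a uniform ring under sinusoidal forcing of any amplitude, every frequency in the band $(0,4)$ is unstable once the ring is long enough, and a positive fraction of the Floquet multipliers lie outside the unit circle. We compute the limit of the total growth rate at each frequency. The same formula holds for tori with one long side. After an arbitrarily small random change of the couplings, it holds in probability for every locally convergent sequence of networks with bounded weighted degrees. Localized modes lead to the opposite behavior. If the edge weights of a ring are i.i.d., with a bounded density supported in a compact interval of positive numbers, then the unstable frequencies have expected measure $O(\epsilon^\kappa)$ for an absolute constant $\kappa>0$, uniformly in the length.

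## I. Introduction and Problem Formulation

An oscillator with weakly modulated stiffness is unstable only inside thin Arnold tongues, so a small detuning protects it. Chikmagalur and Bamieh [1], motivated by power grids, vehicle formations and brain stimulation, studied the network version
$$\ddot\phi+\big(L+\epsilon f(\omega t)\,ee^{T}\big)\phi=0. \tag{1}$$
Here $L$ is a graph Laplacian, $e$ is the incidence vector of the forced edge, and $f=\cos$ unless stated otherwise. With $L\mathbf v_l=\Omega_l^2\mathbf v_l$, their first-order tongues sit at $\omega=\Omega_l+\Omega_m$ and have slopes $|e^T\mathbf v_l||e^T\mathbf v_m|/(2\sqrt{\Omega_l\Omega_m})$.

On a ring with $N$ nodes these slopes are $O(1/N)$, which suggests that large networks are easy to detune. However, about $N^2$ tongues share a bounded interval of frequencies, and they overlap once $\epsilon\gg1/N$. An expansion at fixed $N$ therefore leaves the following questions open.

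- At a fixed small amplitude, does a large network have any stable frequencies in its band?
- How many modes grow, and how fast?
- Which property of the graph decides this?

We show that the answers depend on whether the modes seen by the forced edge are extended or localized.

- For uniform rings and tori with one long side, the tongues fill the band, and the total growth rate has an explicit positive limit there (Theorem 1).
- For any convergent sequence of networks, the same formula holds after an arbitrarily small random perturbation. Absolutely continuous spectrum then forces instability (Theorem 2).
- If the edge sees localized modes, most frequencies are stable at small amplitude, whatever the size of the network (Theorem 3). This applies to rings with arbitrarily weak bounded disorder having a bounded density (Theorem 4).

The stability theory of (1) for a fixed network is due to Krein, Gel'fand, Lidskii and Yakubovich [2]. Band-wide parametric resonance has been studied for lattices modulated at every site [3], [4], where translation invariance reduces the problem to small blocks. Forcing one edge couples all the modes, and no such reduction exists. Localization under periodic forcing is known for random Schrödinger operators [5], but that evolution is unitary and cannot grow. We are not aware of earlier results that decide the stability of (1), frequency by frequency, at fixed amplitude and large size. Borrowed tools are credited where they are used.

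Section II treats extended modes, Section III localized modes, and Section IV disordered rings. Section V lists what remains open. The longer proofs are in the Appendix. The next two subsections collect preliminaries.

### A. The Spectral Measure of an Edge

All graphs are connected and satisfy $\|L\|\le\lambda_*$, and the forced edge has weight at least $c_*>0$. Constants $c,C$ never depend on the size of the graph. The mean of $\phi$ decouples, so we work on $\mathbb 1^\perp$ with an orthonormal eigenbasis $\mathbf v_l$. Set
$$r_l=\frac{e^T\mathbf v_l}{\Omega_l},\qquad \mu=\sum_l (e^T\mathbf v_l)^2\,\delta_{\Omega_l^2},\qquad G(E)=\int\frac{d\mu(\lambda)}{\lambda-E}.$$
The measure $\mu$ has mass $2$. The sum $\sum r_l^2$ is the effective resistance across the edge, so it is at most $1/c_*$.

A sequence of networks *converges* if $\mu_N\to\mu_\infty$ weakly. By the method of moments, this holds if each fixed neighborhood of the forced edge eventually stops changing. The boundary values $G_\infty(E+i0)$ exist almost everywhere, and the *band* is
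$$\Sigma=\{x>0:\ \operatorname{Im}G_\infty(x^2+i0)>0\}.$$
We call $\omega$ *resonant* if $\Sigma\cap(j\omega-\Sigma)$ has positive measure for some integer $j\ge1$.

### B. The Hill Determinant

Let $\Theta$ be the monodromy matrix of (1) over the period $T=2\pi/\omega$. Each multiplier $\varrho$ with $|\varrho|>1$ has a growth rate $\gamma=T^{-1}\log|\varrho|$. We write $u(\omega)$ for the number of these multipliers, with multiplicity, and $\Lambda(\omega)$ for the sum of their growth rates. The set of frequencies with an unbounded solution is $\mathcal U$.

Put $\eta=\epsilon/2$ and $(\mathsf Jy)_k=y_{k-1}+y_{k+1}$. For $\mathbf g\in\ell^1(\mathbb Z)$ define
$$\mathcal D(\mathbf g)=\det\big(I+\eta\operatorname{diag}(\mathbf g)\,\mathsf J\big).$$
This function is analytic on $\ell^1$ and affine in each $g_k$. Expanding the tridiagonal determinant gives
$$|\mathcal D(\mathbf g)-1|\le\prod_k(1+\eta|g_k|)-1. \tag{2}$$

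Let $\mathbf G(\nu)=\big(G((\nu+k\omega)^2)\big)_{k\in\mathbb Z}$ collect the values of $G$ at the sidebands of $\nu$. Hill's formula [6], [7] states that
$$D(\nu):=\mathcal D(\mathbf G(\nu))=\frac{\det(I-e^{i\nu T}\Theta)}{\det(I-e^{i\nu T}\Theta|_{\epsilon=0})}.$$
Jensen's formula in the variable $e^{i\nu T}$ gives a periodic Bode integral, as in [8]:
$$\sum_j(\gamma_j-y)_+=\frac1{2\pi}\int_0^\omega\log|D(\nu+iy)|\,d\nu,\qquad y\ge0. \tag{3}$$
At $y=0$ the left side is $\Lambda$. Subtracting the two cases gives
$$y\,u(\omega)\ \ge\ \Lambda(\omega)-\frac1{2\pi}\int_0^\omega\log|D(\nu+iy)|\,d\nu. \tag{4}$$

The function $G(z^2)$ is the Cauchy transform of a signed measure of total variation $\sum_l(e^T\mathbf v_l)^2/\Omega_l\le\sqrt{2/c_*}$. It therefore obeys a uniform weak-$L^1$ bound on horizontal lines [9], and it is $O(|z|^{-2})$ at infinity. By (2),
$$\int_0^\omega\big(\log^+|D(\nu+iy)|\big)^2d\nu\le C, \tag{5}$$
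uniformly in the network, in $y\ge0$, and in $\omega$ on compact sets.

We often combine (5) with Fatou's lemma. If functions $F_N$ obey (5) and converge almost everywhere to $F$, then
$$\limsup_N\int\log|F_N|\le\int\log|F|. \tag{6}$$

## II. Networks with Extended Modes

### A. The Limiting Growth Rate

Consider a convergent sequence of networks. For $0<\nu<\omega$ set $g_k(\nu)=G_\infty((\nu+k\omega)^2+i0)$, and define
$$\Lambda_\infty(\omega)=\frac1{2\pi}\int_0^\omega\log|\mathcal D(\mathbf g(\nu))|\,d\nu,\qquad 
\Lambda^{\rm op}(\omega)=\frac1{2\pi}\int_0^\omega\log|D_\infty(\nu+i0)|\,d\nu. \tag{7}$$

The second quantity is the Bode integral of the infinite, open network. The two differ because $D_\infty(\nu+i0)$ has the entries $g_k$ for $k\ge0$ but $\overline{g_k}$ for $k<0$. In the language of field theory, they are the Feynman and retarded determinants. We will see that large finite networks follow the first.

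The reason is that $G_N$ does not converge on the band. It sweeps rapidly through all real values, with a Cauchy distribution [10]. For $\operatorname{Im}g\ge0$, let $\mathrm{Cauchy}(g)$ be the law of $\operatorname{Re}g+X\operatorname{Im}g$, where $X$ is standard Cauchy. The next lemma is Lloyd's averaging argument [11].

**Lemma 1.** *If $\operatorname{Im}g_k>0$ for all $k$, then $\mathcal D(\mathbf g)\ne0$. If $\operatorname{Im}g_k\ge0$ for all $k$, only finitely many $g_k$ are nonreal, and $X_k\sim\mathrm{Cauchy}(g_k)$ are independent, then*
$$\mathbb E\log|\mathcal D(\mathbf X)|=\log|\mathcal D(\mathbf g)|.$$

*Proof.* Suppose $y=-\eta\operatorname{diag}(\mathbf g)\mathsf Jy$ with $y\in\ell^2$. The real number $\langle\mathsf Jy,y\rangle$ equals $-\eta\sum g_k|(\mathsf Jy)_k|^2$. Hence $\mathsf Jy=0$ and $y=0$, which proves the first claim.

Now fix all coordinates but one in the closed upper half-plane. By Hurwitz's theorem, $\mathcal D$ is an affine function of the remaining coordinate that either vanishes identically or has no zero in the open upper half-plane. Also, $\mathbb E\log|X_k-x_0|=\log|g_k-x_0|$ whenever $\operatorname{Im}x_0\le0$. We can thus integrate out one variable at a time. The positive parts are integrable by (2). ∎

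**Lemma 2.** *We have $0\le\Lambda^{\rm op}\le\Lambda_\infty<\infty$. If $\omega$ is resonant, then $\Lambda^{\rm op}(\omega)<\Lambda_\infty(\omega)$.*

*Proof.* The first inequality follows from (3) and (6), letting $N\to\infty$ and then $y\to0$. Finiteness follows as in (5).

Let $P_j$ and $Q_j$ be the determinants $\mathcal D(\mathbf g)$ restricted to $k\ge j$ and $k\le -j$. Then
$$\mathcal D(\mathbf g)=P_0Q_1-\eta^2(g_0P_1)(g_{-1}Q_2).$$
Conjugating $Q_1$ and $g_{-1}Q_2$ gives $D_\infty(\nu+i0)$. Therefore
$$|\mathcal D(\mathbf g)|^2-|D_\infty(\nu+i0)|^2=4\eta^2\operatorname{Im}(g_0P_1\overline{P_0})\,\operatorname{Im}(g_{-1}Q_2\overline{Q_1}). \tag{8}$$

Put $W_k=\operatorname{Im}(g_kP_{k+1}\overline{P_k})$. The recursion $P_k=P_{k+1}-\eta^2g_kg_{k+1}P_{k+2}$ yields
$$W_k=|P_{k+1}|^2\operatorname{Im}g_k+\eta^2|g_k|^2W_{k+1},$$
and $W_k=0$ for large $k$. For $k\ge0$, both $g_k$ and $P_k$ are nontangential boundary values of nonzero analytic functions. They are nonzero almost everywhere by Privalov's theorem [9].

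So $W_0\ge0$, with strict inequality at almost every $\nu$ for which some $\nu+k\omega$, $k\ge0$, lies in $\Sigma$. The last factor in (8) behaves in the same way, with $|\nu+k\omega|$ and $k<0$. If $\omega$ is resonant, both factors are positive on a set of positive measure. ∎

### B. Rings and Elongated Tori

Let $H$ be a fixed connected weighted graph, and let $C_N$ be the ring with unit weights. In the Cartesian product $H\times C_N$, force a ring edge lying over a fixed node of $H$. This sequence of networks converges.

**Theorem 1 (Full-band instability).** *Fix any $\epsilon>0$. For the networks $H\times C_N$ with $f=\cos$:*

1. *$\Lambda_N\to\Lambda_\infty$ locally uniformly on $(0,\infty)$.*
2. *For every compact set of resonant frequencies there are $c>0$ and $N_0$ such that $u_N(\omega)\ge cN$ for all $\omega$ in the set and all $N\ge N_0$.*

The proof is in Appendix A. The theorem has the following consequences.

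- For the ring, $H$ is a single node and $\Sigma=(0,2)$. Given $\epsilon,\delta>0$, every sufficiently long ring is unstable at **every** $\omega\in[\delta,4-\delta]$.
- For the torus $\mathbb Z_m^{d-1}\times\mathbb Z_N$ with $m$ fixed, the same holds on compact subsets of $(0,2\sqrt{4+\|L_H\|})$.
- At resonant frequencies the total growth rate does not decay with $N$. It is shared among order $N$ modes, whose mean growth rate has exact order $1/N$.

### C. Generalization to Arbitrary Networks

Theorem 1 uses the dispersion of the ring to make the sidebands independent. An arbitrary network may have arithmetic coincidences, such as equally spaced frequencies. A small perturbation removes them.

The matrix $W=I-L/(2\lambda_*)$ is symmetric and stochastic, so $I-W^j$ is a graph Laplacian linking nodes at distance at most $j$. Fix $0<\delta\le1/4$, let $\xi_j$ be independent and uniform on $(0,2^{-j}\delta)$, and set
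$$L^\xi=L+2\lambda_*\sum_{j\ge1}\frac{\xi_j}{j}\,(I-W^j). \tag{9}$$
This is a graph Laplacian with the same eigenvectors and symmetries as $L$, and $L\preceq L^\xi\preceq(1+\delta)L$. If $L_N$ converges, so does $L_N^\xi$. A superscript $\xi$ marks the corresponding quantities.

**Theorem 2 (Generic networks).** *Take any convergent sequence of networks, any $\epsilon,\omega>0$, any $0<\delta\le1/4$, and $f=\cos$. Then*
$$\mathbb E\,|\Lambda_N^\xi(\omega)-\Lambda_\infty^\xi(\omega)|\to0.$$
*Suppose also that $\Sigma$ contains almost all of an interval $(a,b)$, and that an integer multiple of $\omega$ lies in $(2a\sqrt{1+\delta},\,2b)$. Then $\Lambda^\xi_\infty(\omega)>0$, and $u_N^\xi(\omega)\to\infty$ in probability.*

The proof is in Appendix B. Two examples show the range of the result.

- For the cubic tori $\mathbb Z_N^d$, one has $\Sigma=(0,2\sqrt d)$. The perturbed tori are unstable with probability tending to one at each $\omega\in(0,4\sqrt d)$.
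- For $k$-regular graphs of diverging girth, the theorem applies with $a^2,b^2=k\mp2\sqrt{k-1}$.

## III. Networks with Localized Modes

When modes are localized, few of them stretch the forced edge appreciably. A small power of the numbers $r_l$ measures this. We allow a weight $\Omega_l^A$ because the lowest modes of a Laplacian typically remain extended.

**Theorem 3 (Size-independent stability).** *For each $A\ge0$ there are $\alpha,\kappa\in(0,1)$ depending only on $A$, and $C=C(A,\lambda_*,c_*)$, with the following property. For every network, every continuous $2\pi$-periodic $f$ with $|f|\le1$, and every $0<\epsilon\le c_*/2$,*
$$|\mathcal U|\le C\,\epsilon^\kappa\Big(1+\sum_l\Omega_l^A|r_l|^\alpha\Big).$$

The bound includes the tongues of all orders. We first develop a stability certificate that survives perturbations. It is a counting form of Krein's strong stability and of the comparison principle in [2]. Appendix C iterates it.

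### A. Band Functions

After rescaling time and $\epsilon$, we may assume $\Omega_l\le1$, $\|r\|\le1$ and $\epsilon\le1/2$. In modal coordinates, with $\tau=\omega t$, equation (1) becomes
$$\omega^2q''+K(\tau)q=0,\qquad K=\Omega\,(I+\epsilon f\,rr^T)\,\Omega,\qquad q\in\mathbb C^n,$$
where $\Omega=\operatorname{diag}(\Omega_l)$.

For $0<p<1/2$, let $e^{2x_1(p)}\ge e^{2x_2(p)}\ge\cdots$ be the max–min values of
$$\frac{\langle q,Kq\rangle}{\sum_k(p+k)^2|q_k|^2}$$
over periodic functions $q=\sum q_ke^{ik\tau}$, with the inner product averaged over a period. These are the eigenvalues of a compact positive operator that depends continuously on $p$. We call $x_j$ the *band functions* and $x=\log\omega$ the *level*. Put $\mathcal N(p,x)=\#\{j:x_j(p)>x\}$.

**(B1)** Each level is attained by at most $n$ pairs $(j,p)$. If it is attained by exactly $n$, all solutions are bounded. Indeed, these pairs count independent eigenvectors of $\Theta$ with multipliers $e^{2\pi ip}$, and their conjugates give as many again.

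**(B2)** The function $x_j(p)-2p$ is nonincreasing, because each $e^{2p}|p+k|$ is nondecreasing.

**(B3)** Replacing $r$ by $\tilde r$, with $\|\tilde r\|\le1$, moves each $x_j$ by at most $2\epsilon\|r-\tilde r\|$. This follows from $\tilde K\preceq(1+4\epsilon\|r-\tilde r\|)K$ and the symmetric inequality.

**(B4)** We have $\mathcal N(p,x)\ge n$ for small $p$. If $\omega_0\le1$ and $e^x\ge\omega_0$, then
$$\mathcal N(p,x)\le\frac5{\omega_0}\,\#\{l:\Omega_l\ge\omega_0p/2\}.$$
Both statements follow from $\frac12\Omega^2\preceq K\preceq4\Omega^2$, since the unforced band functions are $\log(\Omega_l/|p+k|)$.

The same comparison gives $\mathcal N=0$ near $p=1/2$ when $\omega>4$. Thus all $\omega>4$ are stable by (B1).

### B. A Certificate of Stability

Call an open interval $I$ of levels *certified* if there are points $0<p_0<\dots<p_m<1/2$ at which no band function takes a value in $I$, and
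$$\sum_i|\mathcal N(p_i,x)-\mathcal N(p_{i-1},x)|\ge n\qquad(x\in I).$$
By (B1) and the intermediate value theorem, this sum never exceeds $n$. Certified intervals have four properties.

**(C1)** Every level in $I$ is stable, and the solutions of $x_j(p)=x$ form $n$ *strands*. A strand is a continuous, strictly monotone function $x\mapsto p(x)$ on $I$ along which one band function crosses the level. To see this, note that each of the $n$ crossings counted above takes every value in $I$, and by (B1) takes it only once. We call a strand *rising* or *falling* according to its monotonicity.

**(C2)** If all band functions move by at most $\beta$, then $I$ remains certified after it is shortened by $\beta$ at both ends.

**(C3)** An interval certified for a direct sum is certified for each summand. This follows from the triangle inequality and the upper bound on the sum.

**(C4)** Suppose each summand of a direct sum has its full number of strands over $I'$, and no rising strand meets a falling one. Then every open interval $I$ with $\bar I\subset I'$ is certified for the sum.

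To prove (C4), order the strands by $p$ and split them into maximal groups of one type. The groups do not depend on $x$. The two ends of the gap between adjacent groups move in opposite directions, so the gaps at different levels are nested. Some point $p_i$ therefore lies in the gap for all $x\in\bar I$. Take $p_0$ near $0$ and $p_m$ near $1/2$. Across each group, $\mathcal N$ changes by the size of the group.

## IV. Stability Analysis for Disordered Rings

In [1], the edge weights of a ring are perturbed slightly at random in order to split repeated eigenvalues. At fixed amplitude and large size, such a perturbation reverses the stability diagram.

**Theorem 4 (Stabilization by disorder).** *Let the edge weights of an $N$-node ring be i.i.d., with a bounded density supported in $[c_-,c_+]\subset(0,\infty)$. There are an absolute constant $\kappa>0$ and a constant $C$, depending only on the law of the weights, such that*
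$$\sup_{N\ge3}\ \mathbb E\,|\mathcal U_N|\le C\epsilon^\kappa$$
*for all $0<\epsilon\le c_-/2$ and all continuous $2\pi$-periodic $f$ with $|f|\le1$.*

*Proof.* Appendix D shows that for every $\alpha\in(0,1)$,
$$\sup_N\ \mathbb E\sum_l\Omega_l^{32}|r_l|^\alpha<\infty. \tag{10}$$
Apply Theorem 3 with $A=32$. ∎

For the uniform ring, Theorem 1 gives $\liminf_N|\mathcal U_N|\ge4$ at every $\epsilon>0$. In Theorem 4 the interval $[c_-,c_+]$ may be arbitrarily short.

## V. Conclusion and Further Questions

At fixed amplitude, large undamped networks behave as follows.

- Narrow individual tongues do not imply stability. Long uniform rings and elongated tori lose every stable frequency in the interior of their resonant range.
- For these networks, and for generic perturbations of any convergent sequence, the total growth rate is given by (7). At resonant frequencies it strictly exceeds the Bode integral of the infinite network.
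- Localization keeps most frequencies stable at small amplitude, independently of size.

We have not shown that the perturbation (9) can be dropped for the cubic tori $\mathbb Z_N^d$ with $d\ge2$. Our method would need information about their eigenvalues at the scale of the mean spacing. The exponent $\kappa$ is very small and presumably far from optimal. Theorems 1 and 2 concern one edge and sinusoidal forcing. Finally, most growth rates in Theorem 1 are $O(1/N)$, so the stability diagram with damping of order $1/N$ is a natural next problem.

## Appendix

### A. Proof of Theorem 1

Let $h_a$ be the distinct eigenvalues of $L_H$ that have spectral weight $w_a>0$ at the chosen node. The Fourier basis of the ring gives $G_N(E)=\sum_aw_a\Gamma_N(E-h_a)$, where
$$\Gamma_N(E)=1-\tan\frac q2\,\cot\frac{Nq}2,\qquad E=4\sin^2\frac q2 .$$
Off $[0,4]$, $\Gamma_N$ converges locally uniformly to a function $\Gamma_\infty$. On $(0,4)$ we have $\Gamma_\infty(E+i0)=1+i\tan(q/2)=1+i\sqrt{E/(4-E)}$.

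Fix a sequence $\omega_N\to\omega>0$, and let $D_N$ be the Hill determinant at frequency $\omega_N$. We show that $\Lambda_N(\omega_N)\to\Lambda_\infty(\omega)$. The argument applies along any subsequence, so it gives local uniform convergence.

Near each real $x$, $D_\infty(\nu)$ is a meromorphic function of $\sqrt{\nu-x}$. It is not identically zero, since $D_\infty\to1$ as $\operatorname{Im}\nu\to\infty$. Call $x\in[0,\omega]$ *exceptional* if $D_\infty(x+i0)=0$ or if $(x+k\omega)^2-h_a\in\{0,4\}$ for some $a,k$. There are finitely many such points, and they include $0$ and $\omega$. Let $I$ be a compact interval containing none of them.

*Step 1: independence of the sidebands.* For each pair $(a,k)$ with $0<(\nu+k\omega)^2-h_a<4$ on $I$, let $q_{ak}(\nu)\in(0,\pi)$ be the corresponding value of $q$. With $\nu_k=\nu+k\omega$,
$$q_{ak}'(\nu)=\frac{2\nu_k}{\sqrt{(\nu_k^2-h_a)(4+h_a-\nu_k^2)}}.$$
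Its branch points are $-k\omega\pm\sqrt{4+h_a}$, together with $-k\omega\pm\sqrt{h_a}$ if $h_a>0$. The center and diameter of this set determine $(a,k)$. The functions $q'_{ak}$ thus transform by distinct characters under analytic continuation, so they are linearly independent.

Any nonzero integer combination $\varphi$ of the $q_{ak}$ therefore has finitely many critical points in $I$. Its counterpart $\varphi_N$ at frequency $\omega_N$ converges to it in $C^2(I)$. Integration by parts away from the critical points shows that $\int e^{iN\varphi_N}d\nu\to0$ on every subinterval.

By Weyl's criterion, for $\nu$ uniform in $I$ the phases $Nq_{ak}$ become uniform modulo $2\pi$, independent of each other and of $\nu$. The cotangent of half a uniform phase is standard Cauchy, and the parameters of independent Cauchy variables add. Hence $(\nu,\mathbf G_N(\nu))$ converges in law to $(\nu,\mathbf X)$, where, given $\nu$, the $X_k\sim\mathrm{Cauchy}(g_k(\nu))$ are independent.

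*Step 2: small values of $D_N$ on $I$.* Let $\tilde D_N=D_N\prod\sin(Nq_{ak}/2)$, with the phases taken at $\omega_N$. This is a polynomial in the sines and cosines of $Nq_{ak}/2$, with coefficients analytic and uniformly bounded near $I$. So for fixed $R$ and large $N$, the functions
$$\zeta\mapsto\tilde D_N(x+\zeta/N),\qquad x\in I,$$
are analytic and uniformly bounded on $|\zeta|<4R$.

At $\zeta=iR$ we have $D_N=D_\infty(x+i0)+O(e^{-cR})+o(1)$. If $R$ is large, the sines there have modulus at least $1$. Fix such an $R$. Then $|\tilde D_N(x+iR/N)|\ge c$.

These functions thus form a normal family with no identically zero limit. On $|\zeta|\le2$, each is a monic polynomial of bounded degree with bounded roots, times a function bounded above and below. Consequently $\int_{-1}^1\log^2|\tilde D_N(x+\zeta/N)|\,d\zeta\le C$. Since $|D_N|\ge|\tilde D_N|$ on $I$, this and (5) bound $\log|D_N|$ in $L^2(I)$. Step 1 and Lemma 1 now give
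$$\int_I\log|D_N|\,d\nu\to\int_I\log|\mathcal D(\mathbf g(\nu))|\,d\nu .$$

*Step 3: exceptional points.* Let $x$ be exceptional and let $\mathcal P_y$ be the Poisson kernel. The function $D_N$ is rational in $e^{2\pi i\nu/\omega_N}$ and has no poles in the upper half-plane. Therefore $\log|D_N(x+iy)|\le(\mathcal P_y*\log|D_N|)(x)$, and so
$$\frac1{2\pi y}\int_{x-y}^{x+y}\log^-|D_N|\le(\mathcal P_y*\log^+|D_N|)(x)-\log|D_N(x+iy)|.$$
The first term on the right is $O(y^{-1/2})$ by (5). The second tends to $-\log|D_\infty(x+iy)|=O(\log(1/y))$. The $y$-neighborhoods of the exceptional points thus contribute $O(y^{1/2})$ to $\limsup_N\int\big|\log|D_N|\big|$. Letting $y\to0$ and using (3) proves part 1.

*Step 4: the number of unstable multipliers.* If part 2 fails, then $u_N(\omega_N)/N\to0$ along a subsequence with $\omega_N\to\omega$ and $\omega$ resonant. Put $y_N=(N(u_N+1))^{-1/2}$. Then
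$$y_N\to0,\qquad Ny_N\to\infty,\qquad y_Nu_N\to0.$$
The first two limits give $D_N(\nu+iy_N)\to D_\infty(\nu+i0)$ at every nonexceptional $\nu$. By (4), (6), part 1 and Lemma 2,
$$\liminf y_Nu_N\ge\Lambda_\infty(\omega)-\Lambda^{\rm op}(\omega)>0.$$
This contradicts the third limit. ∎

### B. Proof of Theorem 2

*Step 1: one sideband.* Let $F$ be bounded and continuous on $\mathbb R$. Let $\tilde F(g)$ be its harmonic extension, which is its mean under $\mathrm{Cauchy}(g)$. The bounded harmonic functions $\tilde F\circ G_N$ converge pointwise to $\tilde F\circ G_\infty$ in the upper half-plane. Poisson kernels span a dense subspace of $L^1(\mathbb R)$, and $G_N$ is real on the real axis. Hence
$$F(G_N(\lambda))\to\tilde F(G_\infty(\lambda+i0))\quad\text{weak-}*\text{ in }L^\infty(\mathbb R). \tag{11}$$

*Step 2: independence.* Write $L^\xi=p_\xi(L)$. The function $p_\xi$ is analytic near $[0,2\lambda_*]$, with $p_\xi(0)=0$ and $p_\xi'\ge1$ on that interval.

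Fix $\nu,\nu'\in(0,\omega)$ such that all the numbers $(\nu+k\omega)^2$ and $(\nu'+k\omega)^2$ are distinct. This holds for almost every pair. Those that are at least $\frac32\lambda_*$ lie away from the spectrum, so $G_N^\xi$ converges there. Call the others $E_1,\dots,E_m$, and put $\lambda_i=p_\xi^{-1}(E_i)$. Then
$$G_N^\xi(E_i)=\frac{G_N(\lambda_i)}{p_\xi'(\lambda_i)}+\int\Big[\frac1{p_\xi(\lambda)-E_i}-\frac1{p_\xi'(\lambda_i)(\lambda-\lambda_i)}\Big]d\mu_N(\lambda). \tag{12}$$
The bracket is real and continuous, so the integral converges for each $\xi$. The same identity holds for the boundary values at $N=\infty$.

With $z_i=1-\lambda_i/(2\lambda_*)$,
$$\frac{\partial\lambda_i}{\partial\xi_j}=-\frac{2\lambda_*(1-z_i^j)}{j\,p_\xi'(\lambda_i)}.$$
The matrix $(1-z_i^j)_{i,j\le m}$ is invertible. A null vector would give a nonzero polynomial of degree at most $m$ with the $m+1$ roots $1,z_1,\dots,z_m$. Thus $(\lambda_1,\dots,\lambda_m)$ has an absolutely continuous law, and this remains true after weighting by any bounded function $\Psi(\xi)$.

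Tensor products of the limits (11) hold weak-$*$ in $L^\infty(\mathbb R^m)$. Combining them with (12) gives
$$\mathbb E\big[\Psi(\xi)\,F(\mathbf G_N^\xi(\nu),\mathbf G_N^\xi(\nu'))\big]\to\mathbb E\big[\Psi(\xi)\,F(\mathbf X,\mathbf X')\big] \tag{13}$$
for bounded measurable $\Psi$ and bounded continuous $F$ on $\ell^1\times\ell^1$. Given $\xi$, all entries of $\mathbf X$ and $\mathbf X'$ are independent Cauchy variables, with parameters $g^\xi_k(\nu)$ and $g^\xi_k(\nu')$.

*Step 3: small values.* We claim that
$$\mathbb E\log^2|D_N^\xi(\nu)|\le C\quad\text{uniformly in }N\text{ and }\nu\in(0,\omega). \tag{14}$$
Fix $\xi_2,\xi_3,\dots$, and let $\xi_1=t$ range over the half-disc $|t|<1/4$, $\operatorname{Im}t<0$. Then $\operatorname{Im}p_\xi(\lambda)=\lambda\operatorname{Im}t$. Every entry of $\mathbf G_N^\xi(\nu)$ therefore has positive imaginary part, and the entries are uniformly $O(k^{-2})$ for large $|k|$. By Lemma 1, $\log D_N^\xi(\nu)$ is analytic in $t$.

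Its imaginary part is uniformly bounded. Indeed, we can reach the convex region $\eta\|\mathbf g\|_1\le1/2$ by moving a bounded number of entries, one at a time, along segments in the upper half-plane. Each move changes the argument of $\mathcal D$ by less than $\pi$, because $\mathcal D$ is affine and nonzero along the segment. In the final region $|\mathcal D-1|<1$ by (2).

At $t_0=-i/8$, the bounds $\int\lambda^{-1}d\mu_N\le1/c_*$ and $\int\lambda\,d\mu_N\ge4c_*$ show that the entries satisfy
$$|g_k|\le\frac C{1+k^2},\qquad\operatorname{Im}g_k\ge\frac c{1+k^4}.$$
These inequalities define a compact subset of $\ell^1$ on which $\mathcal D\ne0$. So $\log|D_N^\xi(\nu)|$ is uniformly bounded at $t_0$.

The $L^2$ bound for conjugate functions now controls the boundary values of $\log|D_N^\xi(\nu)|$ with respect to harmonic measure at $t_0$. This measure dominates a multiple of Lebesgue measure on $(0,\delta/2)$, which proves (14).

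*Step 4: conclusion.* Let $\ell_R$ be $\log|\mathcal D|$ truncated to $[-R,R]$, and put $\bar\ell_R(\nu,\xi)=\mathbb E[\ell_R(\mathbf X)\mid\xi]$. Expanding the square and using (13) gives
$$\mathbb E\Big|\int_0^\omega\big(\ell_R(\mathbf G_N^\xi(\nu))-\bar\ell_R(\nu,\xi)\big)d\nu\Big|^2\to0.$$
By (14), removing the truncation costs $O(1/R)$ in $L^1$, both for finite $N$ and for the limit law. Formula (3) and Lemma 1 give the first assertion.

The set $\Sigma^\xi$ contains almost all of $(a\sqrt{1+\delta},b)$. Under the additional hypothesis, $\omega$ is therefore resonant for every $\xi$. Let $\Delta>0$ be the difference $\Lambda_\infty-\Lambda^{\rm op}$ for that $\xi$.

Every subsequence has a further subsequence along which $\Lambda_N^\xi\to\Lambda_\infty^\xi$ almost surely. Along it, (4) and two uses of (6) give $\liminf_N u_N^\xi\ge\Delta/(2y)$ for all sufficiently small $y$. Hence $u_N^\xi\to\infty$ in probability. ∎

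### C. Proof of Theorem 3

We use the normalization of Section III. Put
$$M=2A+4,\qquad\alpha=\frac1{16M^2},\qquad S=1+\sum_l\Omega_l^A|r_l|^\alpha,$$
$$\rho_0=\epsilon^{1/M},\qquad\rho_{j+1}=\rho_j^M,\qquad t_j=\rho_j^{2M}.$$
Define $\omega_0$ by
$$5\cdot8^AS\,\omega_0^{-A-1}=\rho_0^{-1/8}. \tag{15}$$

We prove $|\mathcal U|\le C\omega_0$, which gives the theorem with $\kappa=1/(8M(A+1))$. Since $\mathcal U\subset(0,4]$, we may assume $\omega_0<1$. Then (15) gives $\rho_0<5^{-8}$ and $\rho_0^{1/8}\le\omega_0$.

*The approximating systems.* Let $\mathcal S_0=\emptyset$, and for $j\ge1$ let
$$\mathcal S_j=\{l:\Omega_l<\omega_0\rho_j/2\}\cup\{l:|r_l|\ge t_j\}.$$
System $j$ keeps only the modes in $\mathcal S_j$. Write $r^{(j)}=r\,1_{\mathcal S_j}$. For $j\ge1$,
$$\|r-r^{(j)}\|^2\le S(\omega_0\rho_j/2)^{-A}t_j^{2-\alpha}\le\rho_j^{2M}.$$
Since $\epsilon=\rho_1$, it follows that
$$\epsilon\|r-r^{(j)}\|\le\rho_{j+1}\qquad\text{for all }j\ge0. \tag{16}$$

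We construct by induction at most $\rho_j^{-1/2}$ disjoint intervals certified for system $j$. For $j=0$ we take the single interval $(\log\omega_0,\log4)$.

*Counting modes.* For the step from $j$ to $j+1$, write $\rho=\rho_j$ and $\mathcal T=\mathcal S_j\cup\mathcal S_{j+1}$. Form the direct sum of system $j$ and the unforced modes in $\mathcal T\setminus\mathcal S_j$.

For $y\ge\omega_0\rho/2$, every mode of $\mathcal T$ with $\Omega_l\ge y$ has $|r_l|\ge t_{j+1}$. There are at most $Sy^{-A}t_{j+1}^{-\alpha}=Sy^{-A}\rho^{-1/8}$ such modes. By (B4) and (15), the direct sum satisfies
$$\mathcal N(p,x)\le\rho^{-1/4}\quad(p\ge\tfrac14),\qquad\mathcal N(p,x)\le\rho^{-A-1/4}\quad(p\ge\rho). \tag{17}$$

*First cut.* An unforced mode attains the level $x$ at $p=\operatorname{dist}(\Omega_le^{-x},\mathbb Z)$. This is a strand away from the levels where $2\Omega_l/\omega$ is an integer. Only modes with $\Omega_l\ge\omega_0/2$ have such levels, and each has at most $2/\omega_0$ of them. So there are at most $\rho^{-1/4}$ in total.

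Cut the intervals at these levels. This leaves at most $2\rho^{-1/2}$ intervals, and over each of them the direct sum has all $|\mathcal T|$ strands.

*Second cut.* Fix one such interval $(a,b)$, with $n_\uparrow$ rising and $n_\downarrow$ falling strands. By (B4),
$$\mathcal N(\tfrac12^-,x)=\mathcal N(0^+,x)+n_\uparrow-n_\downarrow\ge|\mathcal T|+n_\uparrow-n_\downarrow=2n_\uparrow .$$
Thus $n_\uparrow\le\rho^{-1/4}$ by (17).

Since $\mathcal N\ge0$, at any level the number of falling strands with $p>\rho$ is at most $\mathcal N(\rho^+,x)+n_\uparrow\le2\rho^{-A-1/4}$. Taking $x$ near $a$ shows that this also bounds the number that have $p>\rho$ anywhere in $(a,b)$.

By (B2), every rising strand satisfies $p(x)\ge(x-a)/2$. Delete $(a,a+2\rho]$, so that all rising strands have $p>\rho$. A rising and a falling strand meet at most once, so they meet at no more than $2\rho^{-A-1/2}$ of the remaining levels. Cut at those levels. The total number of intervals is now at most
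$$2\rho^{-1/2}\big(1+2\rho^{-A-1/2}\big)\le6\rho^{-A-1}\le\rho^{-A-2}=\rho_{j+1}^{-1/2}.$$

*Switching on the coupling.* Shorten each interval by $\rho_{j+1}$ at both ends. By (C4), it is then certified for the direct sum. Replace $r^{(j)}$ by $r^{(j+1)}$ on $\mathcal T$. By (B3) and (16), the band functions move by at most $4\rho_{j+1}$. Shorten the intervals by that amount at both ends. By (C2) and (C3), those that survive are certified for system $j+1$. This completes the induction.

*The total loss.* Step $j$ deletes length at most $4\rho_j^{1/2}+10\rho_{j+1}^{1/2}$. The sum over $j$ is $O(\rho_0^{1/2})$. For large $j$, the set $\mathcal S_j$ contains every mode with $r_l\ne0$, and the other modes are free oscillators. By (C1),
$$|\mathcal U|\le\omega_0+C\rho_0^{1/2}\le C\omega_0.\qquad∎$$

### D. Localization in the Disordered Ring

Localization in random chains is classical [12]. The bound (10) requires polynomial control at low frequency, uniformly on finite rings, so we prove it in full. Step 1 is an entropy argument in the spirit of Furstenberg and Ledrappier. Steps 2 and 3 follow Aizenman's fractional moment method [13].

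Let edge $x$ join nodes $x$ and $x+1$ and have weight $c_x$, and let edge $0$ be forced. Put $m_x=1/c_x$, which again has a bounded density, and put $\lambda_l=\Omega_l^2$. The normalized tensions $\tau_l(x)=c_x(\mathbf v_l(x+1)-\mathbf v_l(x))/\Omega_l$ satisfy
$$\tau_l(x+1)+\tau_l(x-1)=(2-\lambda_lm_x)\,\tau_l(x),\qquad\sum_xm_x\tau_l(x)\tau_{l'}(x)=\delta_{ll'}. \tag{18}$$
Moreover $|r_l|=m_0|\tau_l(0)|$, and $\sum_l\tau_l(x)^2\le c_+$ by Bessel's inequality.

Fix a dyadic range $\lambda\in[y,2y]$ with $y\le4c_+$. The variables $V_x=2-\lambda m_x$ are bounded. Their density is at most $\theta:=C/y$, where $C$ is chosen so that $\theta\ge2$.

*Step 1: growth of solutions.* Let $\psi_{j+1}=V_j\psi_j-\psi_{j-1}$, where $(\psi_0,\psi_{-1})$ is a deterministic unit vector. We claim that for some $s=s(y)\in(0,1/2]$,
$$\mathbb E|\psi_n|^{-s}\le Ce^{-cy^{15}n}\qquad(n\ge1). \tag{19}$$

First, $\mathbb P(|\psi_1|\le t)\le C\theta t$. This follows from the density bound if $|\psi_0|\ge c$, and otherwise $|\psi_1|\ge1/2$.

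For $j\ge2$, the ratios $X_j=\psi_j/\psi_{j-1}$ have density at most $\theta$ and obey $X_{j+1}=V_j-1/X_j$. Both $|X_j|$ and $|1/X_j|$ exceed $t$ with probability at most $C\theta/t$. Let $h$ denote differential entropy. The density bound, and comparison with a Cauchy density of scale $\theta$, give
$$h(V_j),\,h(X_j)\ge-\log\theta,\qquad h(X_j),\,h(1/X_j)\le\log\theta+C.$$

The entropy power inequality [14] states that $e^{2h(Y+Z)}\ge e^{2h(Y)}+e^{2h(Z)}$ for independent $Y,Z$ whose entropies, and that of their sum, are finite. Since $h(1/X_j)=h(X_j)-2\,\mathbb E\log|X_j|$, it yields
$$h(X_{j+1})\ge h(X_j)-2\,\mathbb E\log|X_j|+c\theta^{-4}.$$
Summing over $j$ gives $\mathbb E\log|\psi_n|\ge cn\theta^{-4}-C\log\theta$.

Take $n_0=\lceil C\theta^5\rceil$ and $Z=\log|(\psi_{n_0},\psi_{n_0-1})|$. Then $\mathbb EZ\ge1$ and $|Z|\le C_1n_0$ with $C_1\ge1$. For $s=\frac12(C_1n_0)^{-2}$,
$$\mathbb Ee^{-sZ}\le1-s+s^2(C_1n_0)^2=1-s/2.$$
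This bound is uniform in the initial unit vector, so it can be iterated over blocks of length $n_0$. An incomplete block costs a bounded factor. The last step, from a vector norm to $|\psi_n|$, costs $(C\theta)^s/(1-s)\le C$. As $s/n_0\ge cy^{15}$, this proves (19).

*Step 2: spectral averaging.* Let $\psi^\lambda$ solve the recursion in (18) at $x=1,\dots,N-1$, with $\psi^\lambda(0)=\psi^\lambda(N)=1$. It does not depend on $m_0$, and it is uniquely defined except at finitely many Dirichlet eigenvalues.

Write $\psi^\lambda$ as the sum of the solutions with boundary values $(1,0)$ and $(0,1)$. The first is $\chi(x)/\chi(0)$, where $\chi(N)=0$ and $\chi(N-1)=1$. Condition on $m_{x+1},\dots,m_{N-1}$ and apply (19) to the remaining $x$ steps. Treating the second solution symmetrically gives
$$\mathbb E|\psi^\lambda(x)|^s\le Ce^{-cy^{15}d(x)},\qquad d(x)=\min(x,N-x). \tag{20}$$

Now fix $m_1,\dots,m_{N-1}$. A given $\lambda>0$ has an eigenvector with $\tau(0)\ne0$ for at most one value of $m_0$, as one sees by pairing two such eigenvectors. So for almost every $m_0$, each $\tau_l$ with $\tau_l(0)\ne0$ equals $\tau_l(0)\psi^{\lambda_l}$.

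The eigenvalue condition is $m_0=(2-\psi^\lambda(1)-\psi^\lambda(N-1))/\lambda$. Differentiating (18) gives $|dm_0/d\lambda|=1/(\lambda\tau(0)^2)$. Define
$$Y_x=\sum_{\lambda_l\in[y,2y]}|\tau_l(0)|^{2-s}|\tau_l(x)|^s .$$
Changing variables from $m_0$ to $\lambda$ and using (20), we obtain
$$\mathbb EY_x\le C\int_y^{2y}\mathbb E|\psi^\lambda(x)|^s\,\frac{d\lambda}\lambda\le Ce^{-cy^{15}d(x)}.$$

*Step 3: summation.* The tensions are bounded, so
$$|\tau_l(0)|^\alpha\tau_l(x)^2\le C\big(|\tau_l(0)|^{2-s}|\tau_l(x)|^s\big)^{\alpha/2}\big(\tau_l(x)^2\big)^{1-\alpha/2}.$$
Insert the normalization (18), and apply Hölder's inequality in $l$ together with Bessel's inequality:
$$\sum_{\lambda_l\in[y,2y]}|r_l|^\alpha\le C\sum_x\sum_{\lambda_l\in[y,2y]}|\tau_l(0)|^\alpha\tau_l(x)^2\le C\sum_xY_x^{\alpha/2}.$$
By Jensen's inequality, the expectation is at most $C_\alpha y^{-15}$. On this range $\Omega_l^{32}\le(2y)^{16}$. Summing over the dyadic values $y\le4c_+$ proves (10). ∎
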